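# Locality of Optimal Bayesian Networks at Finite Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based local learning runs an exact algorithm on small sets of variables in place of the whole network. We show that, on smoothed data, this can reproduce the globally optimal network long before that network becomes the true one. The data come from an arbitrary DAG of bounded in-degree whose positive probability tables are randomly perturbed, and the score carries a sparsity penalty. Let $n$ be the number of variables, and suppose that each of them shares an ancestor with at most $d$ variables. With $d^{O(1)}\log n$ samples, the optimal network on an ancestral set around a target agrees at the target with a global optimum, except with probability exponentially small in the radius of the set. Posterior probabilities are local in the same sense. From the same number of samples, we compute an exactly optimal network and sample from the posterior over equivalence classes in polynomial time. Neither strong faithfulness nor posterior concentration is assumed. The polynomial dependence on $d$ is necessary: with sample size of order $d^{1/17}\log n$, finding an optimal network is NP-hard under randomized reductions.

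## 1 INTRODUCTION

In score-based structure learning, one looks for the directed acyclic graph (DAG) that has the highest score on the data, or averages over structures with their posterior probabilities. The first task is NP-hard (Chickering, 1996), and weighted counting of DAGs is #P-hard (Harviainen and Koivisto, 2023). General exact algorithms take exponential time (Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Polynomial time is known under structural restrictions, such as bounded treewidth of the graph of permitted edges (Ordyniak and Szeider, 2010).

Local learning tries to avoid this cost by studying one target variable at a time (Aliferis et al., 2010). Niinimäki and Parviainen (2012) proposed to read the local structure from optimal networks on small node sets and to assemble a global network from the results. Gao and Ji (2017) and Ng et al. (2021) developed related methods. The guarantees proved or conjectured in these works concern the large-sample limit. Niinimäki and Parviainen pointed out that such guarantees leave finite samples unexplained, and they hoped that local learning would trade accuracy against scalability all the way up to the exact algorithms.

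The main finite-sample results rely on strong faithfulness or similar conditions, under which all relevant dependencies are detectable (Kalisch and Bühlmann, 2007; Nandy et al., 2018). The same holds for the rapid mixing theorem of Zhou and Chang (2023), in which the posterior concentrates on the true equivalence class. These conditions are very restrictive in large networks (Uhler et al., 2013). When they fail, the optimum may differ from the truth in many places, and acyclicity can couple distant decisions. It is then unclear whether local optimization says anything about the optimum.

In this paper we answer this question in a smoothed model, in the sense of Spielman and Teng (2004). The DAG is arbitrary, and the tables are independent with bounded densities. We prove three results.

- With $d^{O(1)}\log n$ samples, the optimal structure at a target and its posterior distribution are determined by the data on nearby variables (Theorem 10).
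- At the same sample size, an exactly optimal network can be found, and the posterior can be sampled, in polynomial time (Theorem 14).
- When the power of $d$ is small, exact optimization is NP-hard in the same model (Theorem 15).

For networks of bounded degree and depth, whose treewidth can be linear in $n$, the positive results need only $O(\log n)$ samples. At that sample size the optimum can be wrong at a constant fraction of the nodes. To our knowledge, these are the first polynomial-time guarantees for exact optimization or posterior sampling in such a regime.

Several ideas come from elsewhere. The score comparison is a quantitative relative of the sparsest-permutation argument of Raskutti and Uhler (2018). Confining the difficulty to small random clusters goes back to Beck (1991). The sampler uses the exchange argument of Jerrum and Sinclair (1989). Gamarnik et al. (2014) proved locality of optima for networks with independent random rewards. Here the rewards are strongly dependent and the constraint is global.

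## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

Let $N$ be a set of $n$ variables, where $v$ takes the values $0,\dots,r_v-1$ and $2\le r_v\le r$. We write $A_v$ for the parents of $v$ in a DAG $A$, and $A[W]$ for the subgraph induced by $W$. Every DAG in this paper has at most $k$ parents per node. The data-generating DAG is $G$ and its distribution is $p$. Entropy $H$ and mutual information $I$ refer to $p$, and logarithms are natural.

A node counts as its own ancestor. The set of ancestors of $S$ in $G$ is $\mathrm{An}(S)$. A node set is *ancestral* in a DAG if it is closed under taking parents. Unless another DAG is named, we mean $G$.

The *dependence graph* $\Gamma$ joins two nodes if they have a common ancestor in $G$. All distances are measured in $\Gamma$. Let $d$, with $2\le d\le n$, bound the number of nodes within distance one of any node. Then a node has at most $d$ ancestors and at most $d$ descendants. Node sets with no common ancestor are independent.

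A *cell* is a set of between $2$ and $k+1$ nodes. It is a cell *of* $A$ if it contains a node $v$, its *head*, such that all its other nodes lie in $A_v$. The family $\mathcal C(A)$ of these cells is the characteristic imset of $A$. Two DAGs are Markov equivalent if and only if they have the same cells (Hemmecke et al., 2012). A family of the form $\mathcal C(A)$ is *realizable*.

The cells of $A[W]$ are the cells of $A$ inside $W$. The cells containing $t$ determine the neighbors and the Markov blanket of $t$. We call this pair of sets the *local structure* at $t$. Finally, we write
$$\Delta_A=\mathcal C(A)\,\triangle\,\mathcal C(G).$$
A cell in $\Delta_A$ is *lost* if it is a cell of $G$, and *gained* otherwise.

### 2.2 SCORING CRITERION

The data consist of $m$ samples. For a node set $S$, let $m_x$ be the number of samples in which $S$ has value $x$. Let $g(S)$ be one of the following:

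- the maximized log-likelihood $\sum_x m_x\log(m_x/m)$;
- the log marginal likelihood of the data on $S$ under the BDeu prior with a fixed equivalent sample size (Heckerman et al., 1995).

The score is $f(A)=\sum_v f(v,A_v)$, where
$$f(v,P)=g(P\cup\{v\})-g(P)-\lambda\,(r_v-1)\prod_{u\in P}r_u .$$
Thus each of the $\dim A$ free parameters costs $\lambda$. By Möbius inversion, $f(A)$ equals a constant plus $\sum_{S\in\mathcal C(A)}w(S)$, where
$$w(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(T)-\lambda\prod_{v\in S}(r_v-1).$$
As usual, arithmetic operations on scores are counted at unit cost.

### 2.3 STRUCTURE DISCOVERY PROBLEM

An *optimal network* on $Z\subseteq N$ is a DAG on $Z$ of maximum score. The *posterior* $\pi_Z$ is the distribution on equivalence classes of DAGs on $Z$ that is proportional to $e^{f}$. For BDeu, this is the Bayesian posterior under a prior on classes proportional to $e^{-\lambda\dim A}$. Both objects depend only on the data on $Z$.

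We treat $k$, $r$, the equivalent sample size and a number $\alpha>0$ as fixed. Constants and $O(\cdot)$ notation depend only on them.

**Assumption 1.** *The conditional probability tables of $G$ are drawn independently, and all their entries are at least $\alpha$. In the coordinates $p(v=j\mid\cdot)$, $j\ge1$, each table has a density bounded by $\phi\ge1$. Given the tables, the data are i.i.d. samples from $p$.*

**Assumption 2.** *With $\ell=\log(nm)$, we have $\lambda\ge C\ell$ and $m\ge(d\phi)^C\lambda$, where $C$ is a sufficiently large constant.*

Assumption 1 allows an adversary to choose the DAG and the tables, which are then slightly perturbed. It implies that every assignment to $j$ variables has probability at least $\alpha^j$. A penalty of order $\log n$ is standard in high dimensions, as in the extended BIC (Chen and Chen, 2008).

Hidden constants do not depend on $C$. Both assumptions are in force in Sections 3 and 4. We put
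$$\varepsilon=\frac\lambda m,\qquad \gamma=\varepsilon^{1/4},\qquad \xi=e^{-\lambda/5},\qquad b=\frac{\log n}{\log d},$$
and we fix the constants
$$K_0=r^{k+1}+1,\qquad K=2^{k+2}(K_0+1),\qquad \zeta=\frac1{6\cdot2^{k+2}K}.$$

## 3 LOCALITY OF OPTIMAL NETWORKS

We first show that the differences between two networks split into parts that can be changed independently. Next we show that nearly unfaithful nodes are scattered. Finally, we show that a high-scoring network can afford a large part only if that part contains many such nodes among its ancestors.

### 3.1 EXCHANGING LOCAL STRUCTURES

Let $R$ be a DAG. Two cells are *$R$-linked* if they contain nodes with a common ancestor in $R$. The connected components of a family of cells under this relation are its *$R$-blocks*. Distinct $R$-blocks have disjoint ancestor sets in $R$. When $R=G$, we simply say linked, connected and block.

**Lemma 3.** *Let $W_1,\dots,W_j$ be disjoint ancestral sets of $R$, and let $B_i$ be a DAG on $W_i$. Some DAG has the cells of $B_i$ inside each $W_i$ and agrees with $R$ on all other cells.*

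*Proof.* Give the nodes of $W_i$ their parents in $B_i$, and give all remaining nodes their parents in $R$. No arc enters any $W_i$ from outside, so the result is acyclic. In this DAG, as in $R$, a cell lies inside $W_i$ exactly when its head does. □

Suppose that a family $\mathcal F$ contains all cells on which $A$ or $A'$ differs from $R$. Apply Lemma 3 to the ancestor sets of the $R$-blocks of $\mathcal F$. It shows that we may *exchange* any collection of these blocks: $A$ takes the cells of $A'$ on them, $A'$ takes those of $A$, and both results are realizable. An exchange preserves $f(A)+f(A')$.

### 3.2 WEAK NODES

A *test* for $v$ is a triple $(x,y,T)$ with $x\in G_v$, $T\subseteq N\setminus\{x,y\}$ and $|T|\le2k$, such that either

- $y=v$, or
- $y$ is another parent of $v$, and $v\in T$.

The node $v$ is *weak* if $I(x;y\mid T)<\gamma$ for one of its tests. Thus a weak node nearly violates adjacency-faithfulness or faithfulness at a collider (cf. Ramsey et al., 2006).

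The events that different nodes are weak can depend on the same tables. Nevertheless, they satisfy a product bound whose exponent does not depend on $d$.

**Lemma 4.** *There is a constant $c_1>0$ such that, with $q=\varepsilon^{c_1}$, any given $j$ nodes are all weak with probability at most $q^j$.*

*Proof.* In a test, we may discard the nodes of $T$ that are not connected to $v$ in $\Gamma[T\cup\{x,y\}]$, because they are independent of the rest. The remaining nodes are within distance $2k+1$ of $v$. Hence $d^{O(1)}$ tests per node suffice. Let $U$ be the given set of nodes, and fix one test for each $v\in U$.

Let $\theta_v$ be the probability that $v=1$ when all its parents equal $1$. When $\theta_v$ varies, the probability of $v=0$ compensates. Fix all table coordinates except $\theta=(\theta_v)_{v\in U}$. By Fubini's theorem, the probability that all the chosen tests fall below $\gamma$ is at most $\phi^j$ times the supremum, over the fixed coordinates, of the volume of the corresponding set of $\theta$.

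For the test of $v$, let $p_{ii'}$ be the probability that $x=i$, $y=i'$ and all nodes of $T$ equal $1$. Put
$$F_v=p_{11}p_{00}-p_{10}p_{01}.$$
This is a polynomial in $\theta$ of degree $O(d)$, since only ancestors of the test matter. The same determinant vanishes for the distribution $p(x\mid T)p(y\mid T)p(T)$. By Pinsker's inequality, $I(x;y\mid T)<\gamma$ therefore implies $|F_v|\le\sqrt{2\gamma}$.

We study the Jacobian $J$ of $(F_v)_{v\in U}$. For any event $E$ we have $\partial p(E)/\partial\theta_u=\mathbb E[1_E\,\sigma_u]$, where
$$\sigma_u=1[G_u=\mathbf 1]\left(\frac{1[u=1]}{p(u=1\mid G_u=\mathbf 1)}-\frac{1[u=0]}{p(u=0\mid G_u=\mathbf 1)}\right).$$
In a topological order, the $\sigma_u$ are martingale differences, so they are orthogonal. Also $\mathbb E\sigma_u^2\le2/\alpha$. Bessel's inequality gives $\|\nabla p(E)\|^2\le2/\alpha$. Thus each row of $J$ has squared norm at most $32/\alpha$.

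For the diagonal entries, note that $p_{00}$ and $p_{01}$ do not depend on $\theta_v$, because $x=0$ in these events. Moreover, $\partial p_{10}/\partial\theta_v\le0$ and $\partial p_{11}/\partial\theta_v\ge\alpha^{3k+1}$. Since $p_{00}\ge\alpha^{2k+2}$, we get $J_{vv}\ge\delta:=\alpha^{5k+3}$.

Suppose that exactly $i$ singular values of $J$ are at least $\delta/2$. The trace is at most the sum of the singular values, so
$$\delta j\le\delta j/2+\sqrt{32ij/\alpha}.$$
Hence $i\ge\kappa j$, where $\kappa=\alpha\delta^2/128$.

Put $i_0=\lceil\kappa j\rceil$. By the Cauchy–Binet formula, the squares of the minors of order $i_0$ sum to at least $(\delta/2)^{2i_0}$. There are at most $4^j$ such minors. So at every permitted $\theta$, one of them has absolute value at least $(\delta/4)^j$.

Fix the rows and columns of a minor, and fix the coordinates outside those columns. The rows define a polynomial map from $\mathbb R^{i_0}$ to itself. By Bézout's theorem, each point has at most $O(d)^{i_0}$ nonsingular preimages. By the area formula, the set where this minor is large and all $|F_v|\le\sqrt{2\gamma}$ has volume at most
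$$O(d)^{i_0}\,(4/\delta)^j\,(2\sqrt{2\gamma})^{i_0}.$$
Summing over minors and tests bounds the probability by $(\phi\, d^{O(1)}\varepsilon^{\kappa/8})^j$. By Assumption 2, this is at most $\varepsilon^{\kappa j/16}$. □

A cell is *short* if its nodes are within distance $k$ of each other. All cells of $G$ are short. For a family $\mathcal F$, let $\mathrm{An}(\mathcal F)$ be the set of ancestors of its cells, and let $\beta(\mathcal F)$ be the number of weak nodes in this set.

**Lemma 5.**

*(i) Fix a node $t$ and an integer $j\ge1$. Except with probability $q^{\zeta j/4}$, every connected family $\mathcal F$ of at least $j$ short cells, one of which contains $t$, satisfies $\beta(\mathcal F)<\zeta|\mathcal F|$.*

*(ii) Except with probability $1/n$, every connected family of short cells satisfies $\beta(\mathcal F)\le\zeta|\mathcal F|+b$.*

*Proof.* For some $Q=d^{O(1)}$, each node lies in at most $Q$ short cells, and each short cell is linked to at most $Q$ others. By the standard bound on connected subgraphs, at most $Q(eQ)^i$ connected families of $i$ short cells have a cell containing $t$.

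Such a family has at most $(k+1)di$ ancestors. Expanding over subsets and using Lemma 4 gives
$$\mathbb E\,(1+q^{-1/2})^{\beta(\mathcal F)}\le(1+q^{1/2})^{(k+1)di}\le e^i .$$
Let $z\ge0$. By Markov's inequality, the probability that one of these families has size $i\ge j$ and $\beta(\mathcal F)\ge\zeta i+z$ is at most
$$\sum_{i\ge j}Q(e^2Q)^i q^{(\zeta i+z)/2}\le q^{\zeta j/4+z/2},$$
provided that $C$ is large. Taking $z=0$ proves (i). For (ii), take $j=1$ and $z=b$, use $q\le d^{-4}$, and sum over $t$. □

### 3.3 COMPARING SCORES

Let $x^1,\dots,x^m$ be the samples. Define
$$g^*(S)=\sum_i\log p(x^i_S),\qquad p_A=\prod_v p(v\mid A_v),\qquad L_A=\sum_i\log\frac{p_A(x^i)}{p(x^i)}.$$
Let $\mathrm{KL}_A=\mathrm{KL}(p\,\|\,p_A)$. If $\mathrm{pre}(y)$ denotes the predecessors of $y$ in a topological order of $A$, then
$$\mathrm{KL}_A=\sum_y I_y,\qquad I_y=I(y;\mathrm{pre}(y)\mid A_y).$$

**Lemma 6.** *For any tables with entries at least $\alpha$, the following hold with probability at least $1-1/n$. For every $S$ with $|S|\le2k+2$,*
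$$g(S)=g^*(S)+O(\ell),\qquad g^*(S)=-mH(S)+O(\sqrt{m\ell}).\tag{1}$$
*For every DAG $A$,*
$$f(A)-f(G)\le-\sqrt{\lambda m}\,\mathrm{KL}_A-\lambda(\dim A-\dim G)+\eta\lambda|\Delta_A|,\tag{2}$$
*where $\eta$ is a constant multiple of $C^{-1/2}$. Of Assumption 2, only $C\ell\le\lambda\le m$ is needed.*

*Proof.* For the likelihood score, $g(S)-g^*(S)$ is $m$ times the divergence between the empirical and the true distribution on $S$. By the method of types, it exceeds $z$ with probability at most $(m+1)^{r^{|S|}}e^{-z}$. By Stirling's formula, the BDeu version of $g$ differs from the likelihood version by $O(\log m)$. The second estimate in (1) is Hoeffding's inequality. A union bound over $S$ proves (1).

Both $L_A$ and the unpenalized part of $f(A)-f(G)$ are signed sums of Möbius transforms over $\Delta_A$. Hence (1) gives
$$f(A)-f(G)=L_A-\lambda(\dim A-\dim G)+O(\ell)|\Delta_A|$$
and
$$L_A\le-m\,\mathrm{KL}_A+O(\sqrt{m\ell})|\Delta_A|.\tag{3}$$

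We also have $\mathbb E\,e^{L_A}=1$, and at most $n^{(k+1)j}$ classes have $|\Delta_A|=j$. By Markov's inequality and a union bound, with the required probability all $A$ satisfy
$$L_A\le O(\ell)|\Delta_A|.\tag{4}$$
Averaging (3) and (4) with weights $\sqrt\varepsilon$ and $1-\sqrt\varepsilon$ gives $L_A\le-\sqrt{\lambda m}\,\mathrm{KL}_A+O(\sqrt{\lambda\ell})|\Delta_A|$. This proves (2). □

From now on we assume that the conclusions of Lemma 6 hold.

**Lemma 7.** *If $A$ loses $j$ cells with weak heads, then*
$$f(A)-f(G)\le-\lambda|\Delta_A|/2+K_0\lambda j.$$

*Proof.* Let $S$ be a lost cell whose head is not weak, and let $y$ be its last node in a topological order of $A$. Some $x\in S\setminus\{y\}$ is not in $A_y$. Put $T=(A_y\cup S)\setminus\{x,y\}$. Up to the order of $x$ and $y$, this is a test for the head of $S$. The chain rule gives
$$I_y\ge I(x;y\mid T)\ge\gamma .$$

A node lies in at most $2^kd$ cells of $G$. If there are $j'$ such lost cells, then
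$$\sqrt{\lambda m}\,\mathrm{KL}_A\ge\frac{\lambda\varepsilon^{-1/4}j'}{2^kd}\ge K_0\lambda j'.$$
Each cell carries between $1$ and $K_0-1$ parameters, so $\dim A-\dim G\ge|\Delta_A|-K_0(j+j')$. Substitute both bounds into (2), with $\eta\le1/2$. □

We next define, from the data alone, a family of short cells to which the search can be restricted.

- A pair $(v,P)$ with $|P|\le k$ is a *candidate* if $f(v,P)\ge f(v,P')-\lambda/2$ for all $P'\subset P$. This is ordinary parent set pruning (de Campos and Ji, 2011) with some slack.
- A cell $S$ is *confirmed* if
$$g(T\cup\{x,y\})+g(T)-g(T\cup\{x\})-g(T\cup\{y\})\ge m\gamma/2$$
for all distinct $x,y\in S$ and all $T$ with $S\setminus\{x,y\}\subseteq T\subseteq N\setminus\{x,y\}$ and $|T|\le2k$.

Let $\mathcal H$ consist of the confirmed cells and the cells contained in $P\cup\{v\}$ for some candidate $(v,P)$. A DAG is *admissible* if all its cells lie in $\mathcal H$.

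For the analysis, let $G^-$ be obtained from $G$ by replacing each parent set with a highest-scoring subset of it. This DAG is admissible.

**Lemma 8.** *Every confirmed cell is a cell of $G$. If $v$ is not weak, then all cells of $G$ with head $v$ are confirmed, and $G^-_v=G_v$. All cells of $\mathcal H$ are short.*

*Proof.* By (1), the statistic that defines confirmation equals $mI(x;y\mid T)+O(\sqrt{m\ell})$. The error is less than $m\gamma/2$. So cells of $G$ whose head is not weak are confirmed.

If $S\notin\mathcal C(G)$, let $y$ be its last node in a topological order of $G$, and choose $x\in S\setminus(G_y\cup\{y\})$. Then $I(x;y\mid T)=0$ for $T=(G_y\cup S)\setminus\{x,y\}$, so $S$ is not confirmed.

If $v$ is not weak, removing any of its parents raises its conditional entropy by at least $\gamma$. The local score drops by at least $m\gamma-O(\sqrt{m\ell}+\lambda)>0$.

Finally, suppose that $P\cup\{v\}$ is disconnected in $\Gamma$. Let $P'\cup\{v\}$ be the component of $v$. Then $p(v\mid P)=p(v\mid P')$, and (1) gives $f(v,P)\le f(v,P')-\lambda+O(\ell)$. So $(v,P)$ is not a candidate. Hence every candidate is connected, and the cells it contains are short. □

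Call $A$ *tame* if it is admissible and every block $\mathcal F$ of $\Delta_A$ satisfies $|\mathcal F|\le K\beta(\mathcal F)$. For a DAG on an ancestral set $Z$, we use $G[Z]$ in place of $G$.

**Lemma 9.** *Let $Z$ be ancestral. Every optimal network on $Z$ is tame, and a sample from $\pi_Z$ is tame with probability at least $1-\xi$.*

*Proof.* An inadmissible DAG has a parent set $(v,P)$ that is not a candidate. Shrinking it raises the score by more than $\lambda/2$. The old class is determined by the new class and $(v,P)$. Hence inadmissible classes are not optimal, and their total probability is at most $n^{k+1}e^{-\lambda/2}$.

Let $A$ be admissible, let $\mathcal F$ be a block of $\Delta_A$, and put $W=\mathrm{An}(\mathcal F)\subseteq Z$. By Lemma 3, replacing the cells of $A$ inside $W$ with those of $G^-[W]$ gives an admissible DAG $A^\circ$. The family $\mathcal C(G)\triangle\mathcal F$ is also realizable. Applying Lemma 7 to it gives
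$$f(A)-f(A^\circ)\le f(A[W])-f(G[W])\le-\frac\lambda2|\mathcal F|+2^kK_0\lambda\,\beta(\mathcal F).\tag{5}$$

If $|\mathcal F|>K\beta(\mathcal F)$, the right side is at most $-\lambda|\mathcal F|/4$, so $A$ is not optimal. The class of $A$ is determined by $\mathcal F$ and the class of $A^\circ$. Therefore the classes with such a block have total probability at most $\sum_{j\ge1}(n^{k+1}e^{-\lambda/4})^j$. The two probability bounds sum to at most $\xi$. □

### 3.4 THE STRUCTURE NEAR A TARGET

**Theorem 10.** *There is a constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, and fix a target $t$ and a radius $\rho\ge1$. With probability at least $1-1/n-(\lambda/m)^{c\rho}$, the following statements hold for every ancestral set $Z$ that contains all nodes within distance $\rho$ of $t$.*

1. *The local structures at $t$ that occur in optimal networks on $Z$ are exactly those that occur in optimal networks on $N$.*
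2. *The distributions of the local structure at $t$ under $\pi_Z$ and $\pi_N$ are within total variation distance $1/n$.*

*Proof.* Assume the conclusion of Lemma 5(i) for $j=\lceil\rho/(k+1)\rceil$. Let $A$ be a DAG on $N$, and let $A'$ be a DAG on $Z$, extended by the parent sets of $G$ outside $Z$.

The cells of $\Delta_A\cup\Delta_{A'}$ that contain $t$ lie in a single block $\mathcal F$. If there are no such cells, the two local structures already agree.

Suppose that $A$ and $A'$ are tame. The blocks of $\Delta_A$ within $\mathcal F$ have disjoint ancestor sets, and so do those of $\Delta_{A'}$. Hence $|\mathcal F|\le2K\beta(\mathcal F)$. Lemma 5(i) now gives $|\mathcal F|<\rho/(k+1)$. Thus all nodes of $\mathcal F$ are within distance $\rho$ of $t$, and $\mathrm{An}(\mathcal F)\subseteq Z$.

Exchanging $\mathcal F$ therefore produces a DAG on $N$ and a DAG on $Z$. Their total score is unchanged, and their local structures at $t$ are swapped. If the original DAGs were optimal, then so are the new ones. Together with Lemma 9, this proves the first statement.

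For the second statement, draw $A$ and $A'$ independently from $\pi_N$ and $\pi_Z$. Exchange $\mathcal F$ whenever $\mathrm{An}(\mathcal F)\subseteq Z$. This is a measure-preserving involution on pairs of classes. With probability at least $1-2\xi$, the new first network has the local structure of the old second one. So the two distributions are within distance $2\xi\le1/n$. □

The smallest permitted $Z$ has at most $d^{\rho+1}$ nodes, regardless of $n$. The radius thus controls a trade-off between the size of the subproblem and agreement with the exact algorithm.

This agreement does not come from both networks being correct. Suppose that $G$ has no isolated nodes, that $\alpha<1/r$, and that the tables are uniform among those with entries at least $\alpha$. There are at least $n/d$ sinks. With probability $\varepsilon^{O(1)}$, all rows in the table of a given sink agree within a factor $e^{\varepsilon/8}$. By (1), deleting an arc at such a sink then costs at most $\lambda/4+O(\ell)$ in fit and saves at least $\lambda$ in penalty. So the sink is isolated in every optimal network. For bounded $d$ and constant $\varepsilon$, the optimum therefore has $\Omega(n)$ wrong neighbor sets in expectation.

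## 4 FROM LOCAL TO GLOBAL

The sets in Theorem 10 are defined through $G$, which is unknown. We now give an algorithm whose input is only the data, $\lambda$ and the bound $d$. It first builds a rough network $R$ and makes every deviation from $R$ expensive. It then lowers these extra costs one cell at a time, repairing the solution locally after each change.

Throughout this section we also assume the conclusion of Lemma 5(ii).

### 4.1 FINDING A STARTING NETWORK

We test realizability by removing sinks, in the manner of Dor and Tarsi (1992). Given a family of cells, a node $v$ is *removable* if, for some set $P$, the cells containing $v$ are exactly the sets $T\cup\{v\}$ with $\emptyset\ne T\subseteq P$. Removing $v$ deletes these cells and records $P$ as its parent set.

If all nodes can be removed, the recorded DAG realizes the family. Conversely, every restriction of a realizable family to a node set is realizable, and a sink of a realizing DAG is removable. So removal in any order decides realizability.

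**Algorithm 1** FINDSTART
**Input:** Data on node set $N$, penalty $\lambda$.
**Output:** A DAG $R$.

1. Compute the family of confirmed cells.
2. Remove removable nodes until none is left.
3. Partition the remaining nodes into components $Y_1,Y_2,\dots$, joining nodes that share a remaining cell.
4. For each $Y_i$, find a smallest set of cells whose deletion makes the family on $Y_i$ realizable, trying sets in order of size.
5. **Return** a DAG whose cells are the confirmed cells not deleted in step 4.

**Lemma 11.** *Algorithm 1 runs in polynomial time. The family $\Delta_R$ consists of cells of $G$, and each of its blocks $\mathcal F$ satisfies $|\mathcal F|\le2^k\beta(\mathcal F)$.*

*Proof.* The deletions in step 4 do not affect the removals in step 2, so the output exists. Since realizability passes to restrictions, $\mathcal C(R)$ is a largest realizable family of confirmed cells. By Lemma 8 it is contained in $\mathcal C(G)$.

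Let $G'$ be $G$ with all arcs into weak nodes deleted. Its cells are confirmed. For a block $\mathcal F$ of $\Delta_R$, Lemma 3 lets us replace the cells of $R$ inside $\mathrm{An}(\mathcal F)$ with those of $G'$. The replacement lacks at most $2^k\beta(\mathcal F)$ cells of $G$ in that set. Maximality gives $|\mathcal F|\le2^k\beta(\mathcal F)$.

It remains to bound the time of step 4. Every node that survives step 2 is an ancestor of a weak node. Otherwise, take a topologically last survivor that is not. It has no surviving child and is not weak, so it is removable by Lemma 8.

Distinct connected components of the weak nodes in $\Gamma$ have disjoint ancestor sets. Hence each $Y_i$ lies in $\mathrm{An}(B)$ for one such component $B$. The cells $G_v\cup\{v\}$, $v\in B$, form a connected family. Lemma 5(ii) gives $|B|\le\zeta|B|+b$, so $|B|\le2b$.

Thus $Y_i$ contains at most $2^{k+1}db$ confirmed cells. Deleting those with weak heads, of which there are at most $2^{k+1}b$, leaves the cells of $G'[Y_i]$. The search therefore ends after $d^{O(b)}=n^{O(1)}$ trials. □

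### 4.2 LOCAL MOVES

Put $s=b/\zeta$. A *move* is a subfamily, possibly empty, of an $R$-connected family of at most $s$ cells of $\mathcal H$. Let $\mathcal M$ be the set of moves. Applying a move $X$ to $A$ gives the class $A\triangle X$ with cells $\mathcal C(A)\triangle X$, provided that this family is realizable.

**Lemma 12.** *Every $R$-connected family $\mathcal F$ lies in one block of $\mathcal F\cup\Delta_R$. The set $\mathcal M$ has size $n^{O(1)}$ and can be listed in polynomial time.*

*Proof.* Two nodes have a common ancestor exactly when the empty set does not d-separate them. So the relation depends only on the equivalence class. Let $W_1,W_2,\dots$ be the ancestor sets of the blocks of $\Delta_R$. By the construction in Lemma 3, we may assume that each $W_i$ is ancestral in $R$ and that all other nodes have their parents from $G$.

Let $z$ be a common $R$-ancestor of $u$ and $u'$. If $z$ lies in no $W_i$, the directed paths from $z$ to $u$ and $u'$ are paths of $G$. If $z\in W_i$, then each path is a path of $G$ from its last node in $W_i$ onward. Thus two $R$-linked cells are either linked to each other or both linked to one block of $\Delta_R$. This proves the first claim.

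Now let $\mathcal F\subseteq\mathcal H$ have at most $s$ cells, and let $\mathcal F^*$ be the block containing it. Lemmas 11 and 5(ii) give
$$|\mathcal F^*|\le s+2^k\beta(\mathcal F^*)\le s+|\mathcal F^*|/2+2^kb .$$
Every move is therefore a subfamily of a connected family of $O(b)$ short cells. By the count in Lemma 5, there are $n\,d^{O(b)}=n^{O(1)}$ such subfamilies. The moves can be listed by growing $R$-connected families one cell at a time. □

For a vector $\mu=(\mu_S)_{S\in\mathcal H}$ of extra costs, define
$$f_\mu(A)=f(A)-\sum_{S\in\mathcal C(A)\triangle\mathcal C(R)}\mu_S .$$
Let $\pi_\mu$ be the distribution on admissible classes that is proportional to $e^{f_\mu}$. Call $\mu$ *level* if all its entries lie in $\{a,a+1\}$ for some $a\ge0$. For two admissible DAGs, put
$$\mathcal U(A,A')=\big(\mathcal C(A)\triangle\mathcal C(R)\big)\cup\big(\mathcal C(A')\triangle\mathcal C(R)\big).$$
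We call $A$ and $A'$ *close* if every $R$-block of $\mathcal U(A,A')$ has at most $s$ cells.

**Lemma 13.** *There is a set $\Omega$ of admissible classes, any two of which are close, such that the following holds for every level $\mu$. All admissible maximizers of $f_\mu$ lie in $\Omega$, and $\pi_\mu(\Omega)\ge1-\xi$.*

*Proof.* Let $\beta'(\mathcal F)$ count the nodes of $\mathrm{An}(\mathcal F)$ that are weak or are heads, in $G$, of cells of $\Delta_R$. Let $\Omega$ consist of the admissible classes $A$ such that $|\mathcal F|\le K\beta'(\mathcal F)$ for all blocks $\mathcal F$ of $\Delta_A$.

Repeat the replacement $A\mapsto A^\circ$ from Lemma 9 on a block $\mathcal F$. Inside $\mathrm{An}(\mathcal F)$, both $R$ and $G^-$ agree with $G$ outside one set of at most $2^k\beta'(\mathcal F)$ cells. So $A$ pays extra costs of at least $a(|\mathcal F|-2^k\beta'(\mathcal F))$ there, while $A^\circ$ pays at most $(a+1)2^k\beta'(\mathcal F)$. Together with (5), this gives
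$$f_\mu(A)-f_\mu(A^\circ)\le-\Big(\frac\lambda2+a\Big)\Big(|\mathcal F|-\frac K2\beta'(\mathcal F)\Big).$$
If $|\mathcal F|>K\beta'(\mathcal F)$, the right side is at most $-\lambda|\mathcal F|/4$. The claims about maximizers and $\pi_\mu(\Omega)$ now follow as in Lemma 9.

To prove closeness, we first bound $\beta'$. Let $\mathcal F$ be any connected family of short cells. Form $\mathcal F^+$ by adding the blocks of $\Delta_R$ that are linked to it. By Lemma 11 these blocks have at most $2^k\beta(\mathcal F^+)$ cells in total. Lemma 5(ii) gives
$$\beta(\mathcal F^+)\le\zeta\big(|\mathcal F|+2^k\beta(\mathcal F^+)\big)+b,$$
so $\beta(\mathcal F^+)\le2\zeta|\mathcal F|+2b$. Every cell of $\Delta_R$ with its head in $\mathrm{An}(\mathcal F)$ belongs to one of these blocks. Therefore
$$\beta'(\mathcal F)\le(1+2^k)\beta(\mathcal F^+)\le2^{k+2}(\zeta|\mathcal F|+b).$$

Now let $A,A'\in\Omega$. Each block $\mathcal F$ of $\Delta_A\cup\Delta_{A'}\cup\Delta_R$ satisfies
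$$|\mathcal F|\le3K\beta'(\mathcal F)\le|\mathcal F|/2+s/2,$$
and so has at most $s$ cells. This union contains $\mathcal U(A,A')$. By Lemma 12, every $R$-block of $\mathcal U(A,A')$ lies in one of its blocks. □

### 4.3 OPTIMIZATION AND SAMPLING

Optimization and sampling follow the same schedule and differ only in the repair step.

For sampling we use the *lazy Metropolis chain* for $\pi_\mu$. With probability $1/2$ it stays at $A$. Otherwise it draws $X\in\mathcal M$ uniformly. If $A\triangle X$ is realizable, it goes there with probability $\min\{1,e^{f_\mu(A\triangle X)-f_\mu(A)}\}$.

**Algorithm 2** LOCALTOGLOBAL
**Input:** Data on node set $N$, penalty $\lambda$, bound $d$.
**Output:** An optimal network, or a posterior sample.

1. Compute $\mathcal H$, $R\leftarrow$ FINDSTART, and $\mathcal M$.
2. $M\leftarrow\lceil\lambda+\max_{S}|w(S)|\rceil$, $A\leftarrow R$, and $\mu_S\leftarrow M$ for all $S\in\mathcal H$.
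3. **Repeat** $M$ times, **for all** $S\in\mathcal H$:
   - $\mu_S\leftarrow\mu_S-1$.
   - *To optimize:* replace $A$ with the realizable $A\triangle X$, $X\in\mathcal M$, that maximizes $f_\mu$.
   - *To sample:* run $\lceil2n|\mathcal M|\lambda\rceil$ steps of the lazy Metropolis chain from $A$.
4. **Return** $A$.

**Theorem 14.** *Let Assumptions 1 and 2 hold. With probability at least $1-2/n$ over the tables and the data, Algorithm 2 runs in time polynomial in $n$ and $m$, and the following statements hold.*

1. *The optimization version returns an optimal network on $N$.*
2. *The class returned by the sampling version has a distribution within total variation distance $1/n$ of $\pi_N$.*

*The degree of the polynomial does not depend on $d$ or $\phi$.*

*Proof.* The probability accounts for Lemmas 5(ii) and 6. Computing $\mathcal H$ takes time $m\,n^{O(k)}$. We have $M=O(m)$ and $|\mathcal H|\le n^{k+1}$. The time bound follows from Lemmas 11 and 12.

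The vector $\mu$ is level throughout. Initially, every cell on which a network differs from $R$ lowers $f_\mu$ by at least $\lambda$. So the class of $R$ is the unique maximizer, and the other classes have total probability at most $(1+e^{-\lambda})^{|\mathcal H|}-1\le\xi$.

*Optimization.* Suppose that $A$ maximizes $f_\mu$ among admissible networks. Let $\mu'$ be obtained by lowering $\mu_S$, and let $A'$ be an admissible maximizer of $f_{\mu'}$. By Lemma 13, $A$ and $A'$ are close.

The difference $f_{\mu'}(A')-f_{\mu'}(A)$ is a sum of contributions from the $R$-blocks of $\mathcal U(A,A')$, and each block can be exchanged on its own. A block that does not contain $S$ contributes equally under $\mu$ and $\mu'$. Its contribution is nonpositive because $A$ maximizes $f_\mu$.

Thus copying $A'$ only on the block that contains $S$, if there is one, already maximizes $f_{\mu'}$. This change is a move. By induction, the output maximizes $f$ among admissible networks. By Lemma 9 it is optimal among all networks.

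*Sampling.* Fix a level $\mu$. The Dirichlet form of the lazy Metropolis chain is
$$\mathcal D(\psi)=\frac1{4|\mathcal M|}\sum_{B,X}\min\{\pi_\mu(B),\pi_\mu(B\triangle X)\}\,\big(\psi(B\triangle X)-\psi(B)\big)^2,$$
where the sum is over admissible classes $B$ and moves $X$ with realizable results. We claim that every $\psi$ with values in $[0,e]$ satisfies
$$\mathrm{Var}_{\pi_\mu}\psi\le e^2\xi+2n|\mathcal M|\,\mathcal D(\psi).\tag{6}$$

Draw $A$ and $A'$ independently from $\pi_\mu$. They are close with probability at least $1-2\xi$. List the $R$-blocks of $\mathcal U(A,A')$ in a fixed order; there are at most $n$ of them. Let $X_i$ be the cells of block $i$ on which $A$ and $A'$ differ. Let $A^{i}$ agree with $A'$ on the first $i$ blocks and with $A$ elsewhere. Then
$$(\psi(A')-\psi(A))^2\le n\sum_i(\psi(A^{i})-\psi(A^{i-1}))^2 .$$

Exchanging the first $i-1$ blocks preserves both $\mathcal U(A,A')$ and the probability of the pair. So, in expectation over close pairs, the $i$th term equals $(\psi(A\triangle X_i)-\psi(A))^2$.

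Fix a class $B$ and a nonempty move $X$. The probability that $A=B$ and that $X$ is one of the $X_i$ is at most $\pi_\mu(B)$. By exchanging the block that contains $X$, it is also at most $\pi_\mu(B\triangle X)$. Hence close pairs contribute at most $4n|\mathcal M|\mathcal D(\psi)$ to $\mathbb E(\psi(A')-\psi(A))^2$. The remaining pairs contribute at most $2e^2\xi$. This expectation is twice the variance, which proves (6).

Consider one repair step, started exactly from the previous distribution in the schedule. Let $\psi_j$ be its density with respect to $\pi_\mu$ after $j$ transitions. Only one extra cost changed, and by one unit, so $0\le\psi_0\le e$. The same bound holds for every $\psi_j$.

The transition operator is self-adjoint with spectrum in $[0,1]$, so $\mathrm{Var}\,\psi_{j+1}\le\mathrm{Var}\,\psi_j-\mathcal D(\psi_j)$. By (6),
$$\mathrm{Var}\,\psi_{j+1}-e^2\xi\le\Big(1-\frac1{2n|\mathcal M|}\Big)\big(\mathrm{Var}\,\psi_j-e^2\xi\big).$$
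At the end of the repair step the variance is at most $2e^2\xi$. The total variation error is then at most $2\sqrt\xi$.

Transitions do not increase total variation distance, so these errors add up over the schedule. The start at $R$ contributes at most $\xi$, and so does the restriction to admissible classes. The total error is at most $2\xi+2M|\mathcal H|\sqrt\xi\le1/n$, since $\lambda\ge C\log(nm)$. □

Independent runs of the sampler estimate the posterior probability of any efficiently computable feature of the equivalence class, such as an adjacency or a compelled arc. The additive error is $O(1/n)$ after polynomially many runs.

## 5 HARDNESS AT SMALLER SAMPLE SIZES

We now show that the ratio $m/\lambda$ must grow polynomially with $d$ for exact optimization to be tractable. The idea is that a node with many randomly drawn children has one whose table is almost unfaithful. Exploiting that child saves parameters but forces an ordering constraint.

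**Theorem 15.** *Let $k=r=3$. There are $\alpha$ and $\phi$ such that the following holds for every sufficiently large $C$ and every integer $L$ that is sufficiently large in terms of $C$. Consider the instances that satisfy Assumption 1 with*
$$d\le L^{17},\qquad\lambda=\lceil2C\log n\rceil,\qquad m=L\lambda .$$
*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds an optimal network with probability at least $1/2$ on all of them.*

*Proof.* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti and Kann, 2000). Take a cubic graph with $\nu$ vertices and minimum cover size $\tau\ge\nu/2$.

*The hubs.* We build a directed graph whose nodes we call hubs. For each vertex $i$ with neighbors $j_1,j_2,j_3$, create hubs $i$ and $i^*$, and hubs $x_{ji},y_{ji}$ for each neighbor $j$. The predecessors are as follows:

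- $x_{ji}$ has predecessors $j$ and $y_{ji}$;
- $i^*$ has predecessors $x_{j_1i}$ and $x_{j_2i}$;
- $i$ has predecessors $i^*$ and $x_{j_3i}$.

A vertex cover meets every directed cycle. Conversely, a set that meets every cycle gives a cover of no greater size: discard the hubs $y_{ji}$ and replace $i^*$ and $x_{ji}$ by $i$.

There are $5\nu$ hubs $h$ with two predecessors $h',h''$. Two different triples $\{h,h',h''\}$ share at most one hub, and each hub lies in at most four triples.

*The network.* In $G$, the hubs are roots with values $\pm1$. For each triple, add $\lfloor L^{17}/15\rfloor$ leaves of *type* $h$. Each has parents $h,h',h''$ and values $-1,0,1$. Then $d\le L^{17}$. In the ideal tables, the hubs are uniform and
$$p(c\mid h,h',h'')=\frac13\Big(1+\frac{c\,h\,(2+h')(2+h'')}{10}\Big).\tag{7}$$
Perturb each of the 16 coordinates of every leaf table independently and uniformly within $[-\omega,\omega]$. Draw the mean of each hub uniformly from $[-\omega,\omega]$. For a small absolute constant $\omega$, Assumption 1 holds with $\alpha=1/60$ and $\phi=(2\omega)^{-16}$. The data can be generated in polynomial time, with negligible rounding error. Assume the conclusions of Lemma 6.

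*Essential cells.* Call a cell of $G$ *essential* if it contains a leaf $c$ and the hub $h$ that is its type. We claim that, for small $\omega$, there is a constant $\gamma_0>0$ such that
$$I(x;y\mid T)\ge\gamma_0\tag{8}$$
whenever $x,y$ are distinct nodes of an essential cell $S$, $S\setminus\{x,y\}\subseteq T\subseteq N\setminus\{x,y\}$ and $|T|\le6$.

At the ideal tables, set the leaves in $T$ other than $c$ to $0$, which carries no information. Set the other nodes of $T$ to $1$. By (7), the conditional table of $x$ and $y$ is proportional to $1+a\,u(x)u'(y)$, with $a\ne0$ and nonconstant functions $u,u'$. This matrix has rank two, so the information is positive. The information depends on a bounded number of tables, arranged in one of finitely many ways. Hence (8) follows by continuity.

*Losing essential cells is expensive.* Fix a DAG $A$. Let $n_h$ be the number of leaves $c$ of type $h$ with $A_c\ne G_c$. For each of them, (8) gives $I(c;G_c\mid A_c)\ge\gamma_0$, and so
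$$I_c\ge\gamma_0-I(c;G_c\mid\mathrm{pre}(c)).$$
Within one type, the subtracted terms sum to at most $H(h,h',h'')\le3$.

Let $J_h$ be the sum of $I_y$ over the leaves of type $h$ and their three hubs. Then $J_h\ge\gamma_0n_h-3$. If the type loses an essential cell, the first step in the proof of Lemma 7 also gives $J_h\ge\gamma_0$. In that case $n_h=O(J_h)$.

A type loses at most $4n_h$ essential cells, and $\sum_hJ_h\le4\,\mathrm{KL}_A$. So the number of lost essential cells is $O(\mathrm{KL}_A)$. Each cell of $G$ carries two parameters. For large $L$, inequality (2) therefore gives
$$\frac{f(A)-f(G)}\lambda\le(2+\eta)\,\#\text{lost}-(1-\eta)\,\#\text{gained}-21\,\#\text{lost essential}.\tag{9}$$

*An upper bound on the score.* Take $\eta<1/4$. Each leaf heads seven cells of $G$, so a leaf that loses an essential cell makes a nonpositive contribution to (9).

Suppose that a leaf $c$ loses some cells but no essential one. Then $\{c,h,h',h''\}$ is a cell of $A$, and its head in $A$ is a hub. This hub is the last of the three in a topological order, and its parent set is full. So each type has at most one such leaf.

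The three cells within $\{h,h',h''\}$ that contain this head are gained, and they belong to no other triple. If the head is $h$, at most three cells are lost, and the net contribution is at most $3+6\eta$. If the head is $h'$, only $\{c,h''\}$ can be lost, and the net contribution is negative. The case of $h''$ is symmetric.

Let $U(A)$ be the set of hubs $h$ with $h',h''\in A_h$. We have shown that
$$f(A)-f(G)\le(3+6\eta)\lambda\,|U(A)|.\tag{10}$$
Since $A$ is acyclic, the other $5\nu-|U(A)|$ hubs with predecessors meet every cycle. They yield a vertex cover of at most that size.

*A lower bound on the optimum.* Replace $h$ in (7) with $h-\mathbb Eh$. The resulting table lies within $0.3\,\omega$ of the ideal one, and it makes $c$ independent of $(h',h'')$.

Call a leaf *lucky* if $|\log(p(c\mid h',h'')/p(c))|\le\eta/L$ for all values. Given the hub tables, the leaves are lucky independently, each with probability $\Omega((\eta/L)^{16})$. For large $L$, with probability at least $9/10$, all but $\eta\nu$ types have a lucky leaf.

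For each such type $h$ outside a minimum vertex cover, choose a lucky leaf $c$. Give $c$ no parents, and give $h$ the parents $c,h',h''$. The resulting graph is acyclic. Each change lowers the number of parameters of $c$ and $h$ from $17$ to $14$. It changes the unpenalized score by
$$\big[g(h,h',h'')-g(h)-g(h',h'')\big]-\big[g(c,h',h'')-g(c)-g(h',h'')\big].$$
By (1), independence of the hubs and luckiness, this is at least $-\eta\lambda-O(\ell)\ge-2\eta\lambda$. Thus an optimal network $A$ satisfies
$$f(A)-f(G)\ge(3-2\eta)\lambda\,(5\nu-\tau-\eta\nu).$$

Together with (10), this gives $5\nu-|U(A)|\le\tau+O(\eta\nu)=(1+O(\eta))\tau$. An algorithm as in the statement would therefore produce a cover of this size with probability at least $1/3$. Since $\eta$ tends to zero as $C$ grows, this would imply $\mathrm{NP}=\mathrm{RP}$. □

## 6 DISCUSSION

For fixed in-degree, alphabet, positivity and perturbation size, Theorems 14 and 15 place the onset of tractability at $d^{\Theta(1)}\log n$ samples. Above this scale, the optimum and the posterior are local, and small repairs give the accuracy of an exact algorithm in polynomial time. Recovery of the true network plays no part in this.

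The results have limits. The constant $C$ and the degree of the polynomial are large, and we have not implemented the algorithms. The penalty is a large multiple of $\log(nm)$, so plain BIC and BDeu with a uniform structure prior are not covered. The posterior uses a prior on equivalence classes. In deep networks and in networks with large hubs, $d$ can be of order $n$, and our bounds then require polynomially many samples.

Theorem 15 shows that hubs are a real obstacle, but its construction has depth one. It remains open whether depth alone is an obstacle when degrees are bounded and correlations decay along directed paths. It is also open whether Theorem 10 holds for sets that are not ancestral.

## References

C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani, and X. D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification, part I. *Journal of Machine Learning Research*, 11:171–234, 2010.

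P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures and Algorithms*, 2:343–365, 1991.

J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771, 2008.

D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, pages 121–130. Springer, 1996.

C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12:663–689, 2011.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

D. Gamarnik, D. A. Goldberg, and T. Weber. Correlation decay in random decision networks. *Mathematics of Operations Research*, 39:229–261, 2014.

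T. Gao and Q. Ji. Efficient score-based Markov blanket discovery. *International Journal of Approximate Reasoning*, 80:277–293, 2017.

J. Harviainen and M. Koivisto. Revisiting Bayesian network learning with small vertex cover. In *Proceedings of UAI*, 2023.

D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

R. Hemmecke, S. Lindner, and M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53:1336–1349, 2012.

M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18:1149–1178, 1989.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8:613–636, 2007.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.

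P. Nandy, A. Hauser, and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, 46:3151–3183, 2018.

I. Ng, Y. Zheng, J. Zhang, and K. Zhang. Reliable causal discovery with improved exact search and weaker assumptions. In *Advances in Neural Information Processing Systems*, 2021.

T. Niinimäki and P. Parviainen. Local structure discovery in Bayesian networks. In *Proceedings of UAI*, 2012. arXiv:1210.4888.

S. Ordyniak and S. Szeider. Algorithms and complexity results for exact Bayesian structure learning. In *Proceedings of UAI*, 2010.

J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *Proceedings of UAI*, 2006.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183, 2018.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Proceedings of UAI*, pages 445–452, 2006.

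D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.

Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics*, 51(3), 2023. arXiv:2101.04084.
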